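# Stopping at a Repeated Active Set in Distributed Best-Subset Selection: A Blessing of Dimensionality and Exact Error Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed best-subset selection minimizes a sequence of surrogate losses and stops when the active set repeats. Because the surrogate changes between rounds, a repeat need not be a fixed point. This paper asks whether the stopping rule is sound. For linear, logistic and Poisson regression with correlated Gaussian predictors, fixed sparsity and polynomially many machines, the answer depends on the dimension $p$. If $p$ is bounded, the rule misses coefficients of order $1/n$ with nonvanishing probability, where $n$ is the local sample size, even when the pooled data detect them easily. If $p$ diverges, however slowly, the rule is uniformly consistent down to the pooled detection rate. For such weak coefficients its error probability decays only polynomially in $p$, and we find the exponent in the first regime where this happens. For linear regression started at zero with the true support size, the exponent is $(\sqrt5-1)/4$.

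*Key words and phrases:* Best-subset selection, Distributed learning, Error exponent, Generalized linear models, Stopping rule.

## 1. Introduction

### 1.1 Literature Review

Hospitals, biobanks and financial institutions often record the same variables but cannot pool their records. A main reason for analyzing such data jointly is to find effects too weak for any one site to detect. Since communication is costly, a distributed procedure must also decide when to stop, and a premature stop loses exactly these weak effects.

#### 1.1.1 Distributed methods based on surrogate losses

One-shot averaging generally matches the pooled estimator only when the number $m$ of machines is small relative to the local sample size $n$ (Rosenblatt & Nadler 2016). Multi-round methods lift this restriction by repeatedly minimizing a local loss corrected by the global gradient (Shamir et al. 2014; Wang et al. 2017; Jordan et al. 2019). Liu et al. (2019) added an $\ell_0$ constraint and proved linear convergence up to statistical error. These guarantees apply after a prescribed number of rounds.

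#### 1.1.2 Active-set methods and their stopping rule

Centralized subset selection algorithms usually stop when the active set repeats (Foucart 2011; Huang et al. 2018; Zhu et al. 2020). There the rule loses nothing, because the set determines the iterate. Lan et al. (2024) carried the rule over to the surrogate iteration for linear models, and Lin et al. (in press) to generalized linear models (GLMs) in their DBESS-GLM algorithm. Gong & Yang (2025) use it in a related method.

In the surrogate iteration, a wrong set can occur twice and still be corrected later. The existing theory avoids this possibility by assuming an initial value good enough for one round to succeed. This is condition (A7) of Lan et al., which they justify for a local lasso start when $n\gtrsim m\log p$, and Remark 3 of Lin et al. To our knowledge, the rule has not been analyzed when several rounds are needed.

### 1.2 Our Question and Contributions

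We ask when a repeated active set is a correct one, given an ordinary initial value and $N=mn$ observations.

First, for bounded $p$ the rule is uniformly consistent only if the smallest coefficient is of larger order than $1/n$. It therefore reinstates the barrier $m\lesssim n$ that multi-round methods were designed to remove. Second, as soon as $p\to\infty$ the rule is uniformly consistent down to the rate $\sqrt{\log p/N}$, for any polynomial number of machines. Adding irrelevant predictors thus repairs the algorithm. Third, we obtain exact error exponents. Finally, a small change to the rule makes it valid in both cases.

To first order, the errors of the iterates follow a truncated power method (Yuan & Zhang 2013) on a pure-noise matrix. The closest probabilistic work concerns greedy submatrix search in a Gaussian matrix (Bhamidi et al. 2017; Gamarnik & Li 2018). We use a first-moment bound of the kind familiar there. The new step is to show that the first selections of the visited variables nearly exhaust this bound, which controls the reused data along the whole trajectory.

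### 1.3 Organization and Notation

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. The paper is theoretical, and all proofs are in the supplementary materials below.

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|g\|=(\mathbb Eg^2)^{1/2}$ for a random variable $g$. The subvector of $x$ indexed by $\mathcal A$ is $x_{\mathcal A}$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$, and $c,C$ are positive constants that may change between occurrences.

## 2. Methodology and Algorithm

### 2.1 Problem Setup and Algorithm Framework

Each of $m$ machines holds $n$ independent copies of $(x,y)$, with $x\in\mathbb R^p$. Given $x$, the density of $y$ is $\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, where $\eta=x^\top\beta^*$. Let $\mathcal A^*=\mathrm{supp}(\beta^*)$, and call the variables outside $\mathcal A^*$ *null*.

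Let $\mathcal L_1$ and $\mathcal L$ be the averages of $b(x^\top\beta)-yx^\top\beta$ over Machine 1 and over all observations. Round $t$ computes
$$\beta_t\in\arg\min_{\|\beta\|_0\le s}\tilde{\mathcal L}_t(\beta),\qquad \tilde{\mathcal L}_t(\beta)=\mathcal L_1(\beta)+\{\nabla\mathcal L(\beta_{t-1})-\nabla\mathcal L_1(\beta_{t-1})\}^\top\beta,\tag{2.1}$$
and sets $\mathcal A_t=\mathrm{supp}(\beta_t)$.

**Algorithm 1** (Stage 1 of DBESS-GLM).

*Input:* the data, the support size $s$, and a cap $T$.

1. Compute $\beta_1$ from (2.1), either with $\beta_0=0$ (*zero start*) or with $\tilde{\mathcal L}_1=\mathcal L_1$ (*local start*).
2. For $t=2,\dots,T$, compute $\beta_t$ from (2.1), and stop if $\mathcal A_t=\mathcal A_{t-1}$.

*Output:* the last active set $\hat{\mathcal A}$.

**Remark 1.** Lin et al. solve (2.1) by splicing. We take an exact minimizer, so that errors cannot be blamed on the solver. We also omit their comparison of $\mathcal A_1$ with a screening set. That comparison cannot affect our lower bounds, which concern the event that $\mathcal A_1=\mathcal A_2$ is wrong. Their Stage 2 only refits on $\hat{\mathcal A}$ and cannot restore a missed variable.

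### 2.2 A Guarded Stopping Rule

For comparison, we also consider replacing the test in step 2 by
$$|\mathcal A_t|=s\quad\text{and}\quad\|\beta_t-\beta_{t-1}\|_2<\min_{j\in\mathcal A_t}|\beta_{t,j}|.\tag{2.2}$$
This condition implies $\mathcal A_t=\mathcal A_{t-1}$. Checking it needs no tuning parameter and no additional message.

## 3. Theoretical Properties

We let $n\to\infty$ and assume the following throughout.

- **(A1)** The model is linear with unit noise variance, logistic, or Poisson.
- **(A2)** $x\sim\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[1/B,B]$.
- **(A3)** The constants $B,R,K>0$ and the integers $2\le s^*\le s$ and $T\ge K+2$ are fixed, with $s<p\le n^K$ and $N\le n^K$.
- **(A4)** The sequence $\mu=\mu_n$ satisfies $\sqrt{\log p/N}\ll\mu\ll1$.

Let $\Theta_n$ consist of the vectors $\beta$ with $\beta^\top\Sigma\beta=R^2$ that have exactly $s^*$ nonzero entries, each at least $\mu$ in absolute value. Define
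$$\mathrm{Err}_n=\sup_{\beta^*\in\Theta_n}\mathbb P(\mathcal A^*\not\subseteq\hat{\mathcal A}),\qquad k=s-s^*+1,\qquad w=b''(\eta),\qquad\bar w=\mathbb Ew.$$
Nonexistence of a minimizer counts as an error. When $s=s^*$, an error is simply $\hat{\mathcal A}\ne\mathcal A^*$. Results hold for both starts unless one is named.

**Theorem 1.** *(i) If $\mu\gg\log p/n$, then for every $D>0$ we have $\mathrm{Err}_n\le p^{-D}$ for all large $n$.*

*(ii) If $p$ and $n\mu$ are bounded, then $\liminf\mathrm{Err}_n>0$.*

*Consequently, for bounded $p$, $\mathrm{Err}_n\to0$ if and only if $n\mu\to\infty$.*

By Theorem 1, machines beyond order $n$ do not lower the detection limit when $p$ is bounded. The error can be substantial. For the linear model with the local start, $\Sigma=I_3$, $s=s^*=2$ and $n\mu\to0$, we show that $\liminf\mathrm{Err}_n\ge1/4$.

**Theorem 2.** *Suppose $p\to\infty$. There is $c>0$, depending only on the model and on $s,R,B$, such that*
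$$\mathrm{Err}_n\le p^{-c}\quad\text{for all large }n.$$
*If $\mu\ll\log p/n$, then also $\mathrm{Err}_n\ge p^{-k/2-o(1)}$.*

Theorem 2 allows coefficients on many different scales, and its exponent does not deteriorate with $K$. As an example, take $N=n^3$ and $\mu=n^{-5/4}$. The algorithm is inconsistent with any fixed number of predictors, and it becomes consistent once $\log\log n$ pure-noise columns are appended.

The reason is as follows. While the error of the iterate masks a weak variable, its place goes to a null variable that happens to correlate with that error on Machine 1. Among few candidates, the same one can win twice. Among many, a winner must nearly attain the maximum of $p$ Gaussian scores, and the newest member of the active set is unlikely to do so again once the error has changed.

**Theorem 3.** *Suppose $p\to\infty$ and $(\log p/n)^{3/2}\ll\mu\ll\log p/n$. Then*
$$\mathrm{Err}_n=p^{-k\gamma+o(1)},$$
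*where*

*(i) for the local start in any of the three models, $\gamma=\mathbb Ew^2/(3\mathbb Ew^2-\bar w^2)$;*

*(ii) for the zero start in the linear model, $\gamma=(\sqrt5-1)/4$.*

*The lower bounds need only $\mu\ll\log p/n$.*

The exponents do not depend on $\Sigma$. In case (i), $\gamma=1/2$ for linear regression and $\gamma=1/(3-e^{-R^2})$ for Poisson regression. Each unit by which $s$ exceeds $s^*$ multiplies the error probability by $p^{-\gamma+o(1)}$.

**Remark 2.** Waiting for $r$ equal consecutive sets does not cure the problem. For the local start, the lower bounds of Theorems 1–3 persist whenever $\mu\ll(\log p/n)^{r/2}$.

**Proposition 1.** *Under the guarded rule (2.2), for every $D>0$ we have $\mathrm{Err}_n\le p^{-D}$ for all large $n$, whether or not $p$ is bounded. If $s=s^*$, then with probability at least $1-p^{-D}$ the rule stops at most one round after $\|\beta_t-\beta^*\|_2$ falls below $\mu/3$.*

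The failures in Theorems 1–3 are therefore due to the stopping rule alone.

## 4. Discussion

A repeated active set certifies convergence in a centralized algorithm. In the distributed algorithm, with coefficients below $\log p/n$, it is reliable only because many irrelevant variables compete for the unfilled places. Our lower bounds do not contradict Lan et al. or Lin et al., whose initialization assumptions exclude this regime.

Several problems remain open. The proofs use fixed sparsity, Gaussian predictors and exact minimization of (2.1). We determine the exponent only in the cases covered by Theorem 3. For smaller $\mu$, and for logistic and Poisson regression started at zero, we prove that the decay is polynomial but do not find its exact power.

## Supplementary Materials

All bounds and $o(1)$ terms are uniform over $\beta^*\in\Theta_n$.

### S1. A Quadratic Approximation

Let $\mathbb P_n$ and $\mathbb P_N$ denote averages over Machine 1 and over all observations. Put
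$$\lambda=\sqrt{2\log p/n},\qquad\nu=\sqrt{2\log p/N},\qquad\Gamma(g)=(\mathbb P_ng-\mathbb Eg)/\lambda.$$

Bernstein's inequality (Boucheron et al. 2013) states that if $|g-\mathbb Eg|\le M$, then $|\mathbb P_ng-\mathbb Eg|\le\mathrm{sd}(g)\sqrt{2v/n}+Mv/(3n)$ with probability at least $1-2e^{-v}$. Suppose instead that each moment of $g$ is bounded uniformly in $n$. Clipping $g$ at $\pm n^{1/4}$ does not increase its variance. The change in its mean, and the probability that a sample value is clipped, are smaller than any power of $n$. Hence, for fixed $\kappa>0$ and large $n$,
$$\mathbb P\{|\Gamma(g)|>\sqrt\kappa\,\mathrm{sd}(g)+n^{-1/5}\}\le3p^{-\kappa}.\tag{S.1}$$
The same holds with $N,\nu$ in place of $n,\lambda$.

Set $\rho_0=1$. Let $h_0=b'(0)-b'(\eta)$ for the zero start and $h_0=y-b'(\eta)$ for the local start. For $t\ge1$ define, with $0/0=0$,
$$\rho_t=\|\beta_t-\beta^*\|_2,\qquad h_t=\frac{w\,x^\top(\beta_t-\beta^*)}{\rho_t},\qquad Q_t(e)=\Gamma(h_{t-1}x^\top e)-\tfrac12\mathbb E\{w(x^\top e)^2\}.$$
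By (A2), $\mathbb E\{w(x^\top e)^2\}\asymp\|e\|_2^2$, and $c\le\|h_t\|\le C$ whenever $\rho_t>0$. The functions $h_0x_j$ and $wx_jx_l$ with $j,l\in W$ are called the *generators on $W$*.

**Lemma 1.** *Fix $D>0$. For large $n$ there is an event $\mathcal E_D$, of probability at least $1-p^{-D}$, on which $|\Gamma|\le C$ for all generators, the minimizers (2.1) exist, and*
$$\rho_t\le C(\lambda\rho_{t-1}+\nu),\qquad t\ge1.\tag{S.2}$$
*Here $C$ depends only on the model and on $D,s,R,B$. If $\rho_{t-1}>0$, then uniformly over bounded $2s$-sparse $e$,*
$$\frac{\tilde{\mathcal L}_t(\beta^*)-\tilde{\mathcal L}_t(\beta^*+\lambda\rho_{t-1}e)}{(\lambda\rho_{t-1})^2}=Q_t(e)+O\Big(n^{-1/4}+\frac{\nu}{\lambda\rho_{t-1}}\Big).\tag{S.3}$$

*Proof.* Let $g$ range over the generators and the functions $\{y-b'(\eta)\}x_j$ and $b'''(\eta)x_jx_lx_r$. Let $\mathcal E_D$ be the event that $|\Gamma(g)|\le C$ and $|\mathbb P_Ng-\mathbb Eg|\le C\nu$ for all these $g$, and that every observed predictor is at most $(\log n)^{2/3}$ in absolute value. The probability bound follows from (S.1) and a union bound.

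On $\mathcal E_D$ every observed $w$ is at most $n^{o(1)}$. In all three models, $|b'''|\le b''$ and $|b''''|\le b''$. Hence
$$\nabla^2\mathcal L_1(\beta^*+f)=\mathbb E(wxx^\top)+O(n^{-1/4})$$
entrywise, for $2s$-sparse $f$ with $\|f\|_2\le n^{-2/5}$.

In the first round of the local start, $-\nabla\tilde{\mathcal L}_1(\beta^*)=\lambda\Gamma(h_0x)$. In every other case,
$$-\nabla\tilde{\mathcal L}_t(\beta^*)=(\mathbb P_n-\mathbb P_N)\big[\{b'(x^\top\beta_{t-1})-b'(\eta)\}x\big]-\nabla\mathcal L(\beta^*).$$
For $t=1$ this is $\lambda\Gamma(h_0x)+O(\nu)$ entrywise. For $t\ge2$, assume inductively that $\rho_{t-1}\le2C\lambda$. A second-order expansion of $b'$ gives
$$-\nabla\tilde{\mathcal L}_t(\beta^*)=\lambda\rho_{t-1}\Gamma(h_{t-1}x)+O(\nu+\lambda\rho_{t-1}^2+n^{o(1)}\rho_{t-1}^3).$$
The last two error terms are $o(\lambda\rho_{t-1}n^{-1/4})$, which proves (S.3).

The same gradient and Hessian bounds, with convexity along rays from $\beta^*$, show that $\tilde{\mathcal L}_t(\beta)>\tilde{\mathcal L}_t(\beta^*)$ for every $s$-sparse $\beta$ with $\|\beta-\beta^*\|_2>C(\lambda\rho_{t-1}+\nu)$. This gives existence and (S.2), and closes the induction because $\nu\le\lambda$. ∎

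Iterating (S.2) yields
$$\rho_t\le(C\lambda)^t+2C\nu.\tag{S.4}$$
If $\mathcal A_t\not\supseteq\mathcal A^*$, then $\rho_t\ge\mu$. Theorem 1(i) follows, since in that case (S.4) is below $\mu$ for all $t\ge2$.

In general, (A3), (A4) and (S.4) give $\rho_T<\mu$. On $\mathcal E_D$, an error therefore requires a *wrong repeat*:
$$\mathcal A_t=\mathcal A_{t+1}\not\supseteq\mathcal A^*\quad\text{for some }1\le t<T.$$
Reading (S.2) backwards from $\rho_{t+1}\ge\mu$ then gives $\lambda\rho_{r-1}\ge\mu/(2C)\gg\nu$ for every $r\le t+1$. Thus the remainder in (S.3) vanishes in all these rounds.

*Proof of Proposition 1.* Work on $\mathcal E_D$. If $|\mathcal A_t|=s$ and $\mathcal A_t\not\supseteq\mathcal A^*$, then $\mathcal A_t$ contains a null variable $j$. Since $\rho_t\ge\mu$, (S.2) gives $\rho_t\le\rho_{t-1}/2$. Hence $\|\beta_t-\beta_{t-1}\|_2\ge\rho_t\ge|\beta_{t,j}|$, and (2.2) fails. If $s=s^*$ and $\rho_t<\mu/3$, then $\rho_{t+1}<\mu/3$, so (2.2) holds in round $t+1$. ∎

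### S2. Two Uniform Bounds in High Dimension

In Sections S2–S5 we assume $p\to\infty$. Call two variables *adjacent* if $|\Sigma_{jl}|>1/\log p$. By (A2), all degrees in this graph are at most $B^2\log^2p$.

For $W\supseteq\mathcal A^*$, consider the connected components of the graph induced on $W$. Let $W_0$ be the union of those that meet $\mathcal A^*$. Call the others, $W_1,\dots,W_q$, the *outer blocks* of $W$.

**Lemma 2.** *Fix $\delta>0$. With probability at least $1-p^{-\delta+o(1)}$, the following hold for every $W\supseteq\mathcal A^*$ with $|W|\le s(T+2)$.*

*(a) If $W$ has $q$ outer blocks and $g$ is a combination of the generators on $W$ with coefficients in $[-1,1]$, then $|\Gamma(g)|\le\sqrt{q+\delta}\,\mathrm{sd}(g)+o(1)$.*

*(b) Let $h=h_0$, or let $h=w\,x^\top v$ for a unit vector $v$ supported on $W$. Then some $l\notin W$, not adjacent to $W$, satisfies $|\Gamma(hx_l)|\ge\|h\|-o(1)$.*

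*Proof.* On $\mathcal E_\delta$, $\Gamma$ is bounded on the generators. It therefore suffices to treat coefficients in nets of mesh $1/\log p$, which have $p^{o(1)}$ points.

Choosing one root in each outer block shows that at most $p^{q+o(1)}$ sets $W$ have $q$ outer blocks. Part (a) follows from (S.1) with $\kappa=q+\delta$.

For (b), fix $W$ and $h$. Greedily choose $p^{1-o(1)}$ variables $l\notin W$ that are adjacent neither to $W$ nor to each other. Let $x_l'=x_l-\mathbb E(x_l\mid x_W)$. The regression coefficients are $O(1/\log p)$, so $\Gamma(hx_l)=\Gamma(hx_l')+o(1)$. Given the values of $(x_W,y)$ on Machine 1,
$$\Gamma(hx_l')=\{\mathbb P_nh^2/(2\log p)\}^{1/2}Z_l,$$
where the $Z_l$ are centered Gaussian with variances $1-o(1)$ and correlations at most $C/\log p$.

By Slepian's inequality, raising all correlations to $C/\log p$ makes the maximum stochastically smaller. The resulting vector, once standardized, consists of independent normals plus a common normal of variance $C/\log p$. Thus, for fixed $\epsilon>0$, the probability that $\max_lZ_l<(1-\epsilon)\sqrt{2\log p}$ is at most $e^{-c\log^2p}$.

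By (S.1), $\mathbb P_nh^2=\|h\|^2+o(1)$ outside an event whose probability is below any prescribed power of $p$. Take a union bound over $W$ and the net, and let $\epsilon\to0$ slowly. ∎

### S3. The Limit of a Wrong Repeat

We prove both upper bounds by showing that, for suitable $\delta$ and large $n$, no wrong repeat occurs on the events of Lemmas 1 and 2. Taking $D=\max(1,\delta)$ then gives $\mathrm{Err}_n\le p^{-\delta+o(1)}$.

Suppose to the contrary that, for infinitely many $n$, some $\beta^*\in\Theta_n$ and some data in these events produce a wrong repeat. Put
$$W=\mathcal A^*\cup\mathcal A_1\cup\dots\cup\mathcal A_t,\qquad e_r=\frac{\beta_r-\beta^*}{\lambda\rho_{r-1}}\quad(1\le r\le t+1).$$
Then $\|e_r\|_2\le C$. Pass to a subsequence on which $t$ is constant and, after relabeling, so are $W$, its blocks, $\mathcal A^*$ and the $\mathcal A_r$. We may also assume that $\Sigma_{W\times W}$, $\beta^*$, $e_r$, $e_r/\|e_r\|_2$ and the values of $\Gamma$ on the generators on $W$ converge. We keep the same symbols for the limits.

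In the limit, $(x_{W_0},y),x_{W_1},\dots,x_{W_q}$ are independent. For $r\ge1$, $h_r$ depends only on the variables in $\mathcal A^*\cup\mathcal A_r$. By Lemma 2(a) and the Riesz theorem, there is $\psi$ such that, on the span of the generators,
$$\Gamma(g)=\mathbb E(\psi g),\qquad\mathbb E\psi=0,\qquad\|\psi\|^2\le q+\delta.\tag{S.5}$$

**Lemma 3.** *Let $1\le r\le t+1$. In the limit, $|\mathcal A_r|=s$ and $Q_r(e_r)\ge0$. Let $z=x^\top d$, where $d$ is supported on $\mathcal A_r$ and agrees with $e_r$ at $i\ge0$ null indices of $\mathcal A_r$. Then*
$$\Gamma(h_{r-1}z)=\mathbb E(wz\,x^\top e_r),\qquad\bar w\,\mathbb E(wz^2)\ge i\|h_{r-1}\|^2.\tag{S.6}$$
*If $i\ge1$ and $z$ is independent of $(\eta,x^\top e_r-z)$, then*
$$\|z\|\ge c,\qquad\Gamma(h_{r-1}z)\ge\sqrt i\,\|h_{r-1}\|\,\|z\|.\tag{S.7}$$

*Proof.* Compare $\beta_r$ with other feasible points through (S.3). Comparison with $\beta^*$ gives $Q_r(e_r)\ge0$. Perturbations supported on $\mathcal A_r$ give the identity in (S.6), and hence
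$$Q_r(e_r)-Q_r(e_r-d)=\tfrac12\mathbb E(wz^2).$$

At finite $n$, take $d_n\to d$ that agrees exactly with $e_r$ at the $i$ indices. Subtracting $d_n$ leaves $i+s-|\mathcal A_r|$ places in the support free. Fill them by applying Lemma 2(b) repeatedly, each time adding the new variable to $W$. A new variable $l$ has $\mathbb E(wx_l^2)\to\bar w$, and $\mathbb E(wx_lx_j)\to0$ for every earlier $j$. Optimizing its coefficient therefore raises $Q_r$ by at least $\|h_{r-1}\|^2/(2\bar w)-o(1)$. Optimality of $\beta_r$ gives
$$\bar w\,\mathbb E(wz^2)\ge(i+s-|\mathcal A_r|)\|h_{r-1}\|^2.$$
Taking $d=0$ shows that $|\mathcal A_r|=s$, and (S.6) follows. Under the independence assumption, both expectations in (S.6) equal $\bar w\|z\|^2$, which gives (S.7). ∎

### S4. The Upper Bound in Theorem 2

Take $\delta\le1$, so that $D=1$ and the constants below depend only on the model and on $s,R,B$.

**Step 1: first selections nearly determine $\psi$.** For an outer block $W_a$, let $z_{r,a}=\sum_{j\in W_a}e_{r,j}x_j$. Whenever $\mathcal A_r$ meets $W_a$, (S.7) applies to $z_{r,a}$ with $i=1$. Let $r(a)$ be the first such round, and define
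$$\psi_a=\frac{h_{r(a)-1}\,z_{r(a),a}}{\|h_{r(a)-1}\|\,\|z_{r(a),a}\|}.$$
The two factors are independent, so $\psi_a$ is centered and has norm one. If $a'\ne a$ and $r(a')\le r(a)$, then $W_a$ enters $\psi_a\psi_{a'}$ only through the centered factor $z_{r(a),a}$. Thus the $\psi_a$ are orthonormal.

By (S.7), $\mathbb E(\psi\psi_a)\ge1$. Writing $\Delta=\psi-\sum_a\psi_a$, we obtain from (S.5)
$$\|\Delta\|^2\le(q+\delta)-2q+q=\delta.$$

**Step 2: the case $\mathcal A_t\subseteq W_0$.** Here $h_t\,x^\top e_{t+1}$ depends only on $x_{W_0}$, so it is orthogonal to every $\psi_a$. Since $Q_{t+1}(e_{t+1})\ge0$,
$$c\|e_{t+1}\|_2^2\le\mathbb E(\Delta h_t\,x^\top e_{t+1})\le C\sqrt\delta\,\|e_{t+1}\|_2.$$
The set $\mathcal A_{t+1}$ has $s$ elements and misses a true variable, so it contains a null $j$. Applying (S.6) to $z=e_{t+1,j}x_j$ gives $|e_{t+1,j}|\ge c$. Therefore $\delta\ge c$.

**Step 3: the case that $\mathcal A_t$ meets an outer block.** Among the outer blocks that it meets, choose $W_a$ with the largest $r(a)$. Put $z=z_{t+1,a}$ and write
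$$h_t=h'+h'',\qquad h''=wz_{t,a}/\|e_t\|_2.$$
The part $h'$ does not involve $W_a$. By (S.7) in round $t$, $\|h''\|\ge c$. Also $\|h_t\|^2=\|h'\|^2+\|h''\|^2\le C$, so $\|h_t\|-\|h'\|\ge c$.

We now bound $\mathbb E(\psi_{a'}h_tz)$ for each outer block $W_{a'}$.

- If $W_{a'}$ misses $\mathcal A_t$, the centered factor $z_{r(a'),a'}$ is independent of all the other factors. The expectation is zero.
- If $W_{a'}$ meets $\mathcal A_t$ and $a'\ne a$, then $r(a')\le r(a)$, so $\psi_{a'}$ does not involve $W_a$. Integrating over $x_{W_a}$ turns $h_tz$ into a multiple of $w$, and $\mathbb E(\psi_{a'}w)=0$.
- If $a'=a$, then $\psi_ah''z$ is odd in $x_{W_a}$. Hence $\mathbb E(\psi_ah_tz)=\mathbb E(\psi_ah'z)\le\|h'\|\,\|z\|$.

Gaussian fourth moments give $\|h_tz\|\le\sqrt3\,\|h_t\|\,\|z\|$. Combining these bounds with (S.7) in round $t+1$,
$$\|h_t\|\,\|z\|\le\Gamma(h_tz)\le\big(\|h'\|+\sqrt{3\delta}\,\|h_t\|\big)\|z\|.$$
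Again $\delta\ge c$. A sufficiently small $\delta$ makes both cases impossible. ∎

### S5. The Upper Bounds in Theorem 3

We show that the limit in Section S3 forces $\delta\ge k\gamma$.

Since $\mu\gg\lambda^3$, (S.4) implies $t=1$. Write $\mathcal A=\mathcal A_1=\mathcal A_2$. True coefficients outside $\mathcal A$ are at most $\rho_2=O(\lambda^2)$ in absolute value. In the limit, therefore, both $\beta^*$ and $e_1$ are supported on $\mathcal A$.

Let $i=|\mathcal A\setminus\mathcal A^*|$, so that $i\ge\max(k,q)$. Let $z_1$ be the residual of $x^\top e_1$ after projection on the span of $x_{\mathcal A\cap\mathcal A^*}$. Let $z_2=\sum_az_{2,a}$, which is zero if $q=0$. By (S.7),
$$\Gamma(h_0z_1)\ge\sqrt i\,\|h_0\|\,\|z_1\|,\qquad\Gamma(h_1z_2)\ge\sqrt q\,\|h_1\|\,\|z_2\|.\tag{S.8}$$

**Local start.** The variable $h_0z_1$ has norm $\|h_0\|\,\|z_1\|$ and conditional mean zero given $x$. It is thus uncorrelated with $h_1z_2$. If $q\ge1$, rescale so that $\|z_2\|=1$, and write $h_1=w(\alpha z_2+z')$ with $(z',\eta)$ independent of $z_2$. Then
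$$\mathrm{Var}(h_1z_2)=\alpha^2(3\mathbb Ew^2-\bar w^2)+\|wz'\|^2\le\|h_1\|^2/\gamma.$$
Bessel's inequality gives $q+\delta\ge i+q\gamma$, which also holds when $q=0$. Since $i\ge q$ and $\gamma\le1$, we get $\delta\ge i\gamma\ge k\gamma$.

**Zero start in the linear model.** On the span of $x_{\mathcal A}$, define a symmetric operator $G$ by $\mathbb E(z\,Gz')=\Gamma(zz')$. If $(\zeta_j)$ is an orthonormal basis of this span, then the variables $\zeta_j\zeta_l$ for $j<l$ and $(\zeta_j^2-1)/\sqrt2$ are orthonormal. Hence $q+\delta\ge\frac12\mathrm{tr}\,G^2$.

The unit vector $u=h_0/R$ lies in the span, and (S.6) gives $x^\top e_1=R\,Gu$. So $h_1$ is a positive multiple of $Gu$. Write
$$Gu=\alpha u+\theta v,\qquad Gv=\theta u+\alpha'v+\theta'v',$$
with $u,v,v'$ orthonormal, omitting $v'$ if $\theta'=0$. Both $z_1$ and $z_2$ are orthogonal to $u$, so (S.8) implies
$$\theta^2\ge i,\qquad\theta^2\{(\alpha+\alpha')^2+\theta'^2\}\ge q(\alpha^2+\theta^2).$$

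Let $\xi=1-q/\theta^2\in[0,1]$. The largest eigenvalue of $\begin{pmatrix}0&1\\1&1\end{pmatrix}$ is $\varphi=(1+\sqrt5)/2$, and $\gamma=1/(2\varphi)$. Therefore
$$q\le\xi\alpha^2+2\alpha\alpha'+\alpha'^2+\theta'^2\le(\varphi+\xi)(\alpha^2+\alpha'^2+2\theta'^2).$$
It follows that
$$q+\delta\ge\tfrac12\mathrm{tr}\,G^2\ge\theta^2+\frac{q}{2(\varphi+\xi)}\ge\theta^2+q\gamma-\frac{q\xi}2.$$
Since $q\xi\le\theta^2-q$ and $\gamma<1/2$, we conclude that $\delta\ge(\theta^2-q)/2+q\gamma\ge\gamma\theta^2\ge k\gamma$. ∎

### S6. The Lower Bounds

Let $\beta^*\in\Theta_n$ have $s^*-1$ equal positive coefficients on a set $S$, and one further coefficient equal to $\mu$. On $\mathcal E_D$, every $\mathcal A_t$ contains $S$. Let $J$ be a set of $k$ null variables, so that $|S\cup J|=s$. We bound from below the probability that $\mathcal A_1=\mathcal A_2=S\cup J$.

Because $\mu\to0$, moments may be computed with error $o(1)$ as though $\eta$ depended on $x_S$ alone. For $\mathcal A\supseteq S$, define
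$$V(\mathcal A,h)=\max\{\Gamma(hz)^2:\ z\in\mathrm{span}(x_{\mathcal A}),\ z\perp x_S,\ \|z\|\le1\}.$$
The maximum of $Q_t$ over vectors supported on $\mathcal A$ equals $V(\mathcal A,h_{t-1})/(2\bar w)$, up to $o(1)$ and a term free of $\mathcal A$.

**Step 1: three configurations.** Let $\zeta$ be the residual of $\sum_{j\in J}x_j$ on $x_S$, scaled to unit variance. Put $u=h_0/\|h_0\|$. Let $\alpha,\alpha'>0$ satisfy $\alpha'=\varphi\alpha$ and $\alpha^2+\alpha'^2=1/\varphi$, so that $(\alpha+\alpha')^2=1+\alpha^2$. Choose $\psi$, $h^\circ$ and $\gamma$ from the table.

| Case | $\psi$ | $h^\circ$ | $\gamma$ |
|---|---|---|---|
| Any model, either start | $u\zeta+w(\zeta^2-1)/(2\lVert w\rVert)$ | $w\zeta$ | $1/2$ |
| Any model, local start | $u\zeta+\gamma(w\zeta^2-\bar w)/\lVert w\rVert$ | $w\zeta$ | as in Theorem 3(i) |
| Linear model, zero start | $u\zeta+\{\alpha(u^2-1)+\alpha'(\zeta^2-1)\}/2$ | $\alpha u+\zeta$ | $1/(2\varphi)$ |

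Gaussian moments give $\mathbb E\psi=o(1)$ and $\|\psi\|^2=1+\gamma+o(1)$. For $h\in\{h_0,h^\circ\}$ and any linear form $z\perp x_S$ with $\|z\|\le1$, they also give
$$\mathbb E(\psi hz)=\|h\|\,\mathbb E(\zeta z)+o(1).\tag{S.9}$$
For $j\in S$, $\mathbb E(\psi ux_j)$ is $o(1)$ in the first two cases and $\alpha\mathbb E(ux_j)+o(1)$ in the third. Consequently, if $\Gamma$ is a positive multiple of $\mathbb E(\psi\,\cdot)$, the maximizer $e$ of $Q_1$ on $S\cup J$ has $w\,x^\top e$ asymptotically proportional to $h^\circ$.

**Step 2: change of measure.** We use the standard tilting argument for large deviation lower bounds. Fix $\omega>0$, and let $\psi_n$ be $\omega\psi$ clipped at $\pm n^{1/4}$ and centered. Under $\mathbb P'$, let the observations on Machine 1 be independent with density $1+\lambda\psi_n$ relative to their original law. Put
$$\Gamma'(g)=\Gamma(g)-\mathbb E(\psi_ng)=\Gamma(g)-\omega\mathbb E(\psi g)+o(1).$$
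Under $\mathbb P'$, the process $\Gamma'$ is centered and obeys (S.1), with standard deviations changed by a factor $1+o(1)$.

The Kullback–Leibler divergence of $\mathbb P'$ from $\mathbb P$ is $\{1+o(1)\}n\lambda^2\|\psi_n\|^2/2$. The data processing inequality therefore gives, for any event $F$,
$$\log\frac1{\mathbb P(F)}\le\frac{\{\omega^2(1+\gamma)+o(1)\}\log p+\log2}{\mathbb P'(F)}.\tag{S.10}$$

**Step 3: the lower bounds in Theorems 2 and 3.** Take $\omega=(1+\epsilon)\sqrt k$ with $\epsilon>0$. Restrict to sets $J$ whose members are at graph distance more than $2s$ from each other and from $\mathcal A^*$. There are $p^{k-o(1)}$ such sets.

Let $F_J$ be the event that $\Gamma'$ satisfies Lemma 2(a) with $\mathcal A^*\cup J$ in place of $\mathcal A^*$, and with $\delta=\delta_n\to0$ slowly. The proof of that lemma gives $\mathbb P'(F_J)\to1$, uniformly in $J$.

Work on $F_J\cap\mathcal E_D$. Let $h\in\{h_0,h^\circ\}$, and let $\mathcal A\supseteq S$ have at most $s$ elements. Split $\mathcal A\setminus S$ into at most $k$ pieces according to the components of $\mathcal A\cup\mathcal A^*\cup J$, merging the components that meet $\mathcal A^*$. No component joins two members of $J$, or joins $J$ to $\mathcal A^*$.

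The pieces are asymptotically uncorrelated, so their contributions to $V(\mathcal A,h)/\|h\|^2$ add. By (S.9) and the definition of $F_J$, these contributions are as follows, up to $o(1)$.

- A piece attached to $\mathcal A^*$ contributes $0$.
- A piece attached to neither $\mathcal A^*$ nor $J$ contributes at most $1$.
- A piece containing some $j\in J$ contributes $(1+\epsilon)^2$.
- A piece attached to $j\in J$ but not containing it contributes at most $(1+\epsilon)^2(1-1/B)$, because $x_j$ has conditional variance at least $1/B$ given the other predictors.

Hence $S\cup J$ beats every other set by a fixed margin. Since $\nu\ll\mu\ll\lambda^2$, the weak coefficient and the remainder in (S.3) are negligible in round 1, and $\mathcal A_1=S\cup J$. By Step 1, $\rho_1\asymp\lambda$, and $h_1$ is proportional to $h^\circ$ up to $o(1)$ in its coefficients. The same two terms are then negligible in round 2, so $\mathcal A_2=S\cup J$.

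The events $F_J\cap\mathcal E_D$ are thus disjoint, and each produces an error. By (S.10),
$$\mathrm{Err}_n\ge p^{k-o(1)}\big\{p^{-(1+\epsilon)^2k(1+\gamma)-o(1)}-p^{-D}\big\}.$$
Take $D$ large and let $\epsilon\downarrow0$. ∎

**Step 4: Theorem 1(ii).** By passing to subsequences, we may assume that $p$ is constant and $\Sigma$ converges. Fix any $J$ and use the first row of the table. Let $F$ be the event that $|\Gamma'|\le\sqrt\omega$ on all generators. For large $\omega$, Chebyshev's inequality gives $\mathbb P'(F)\ge1/2$. Then (S.10) gives $\mathbb P(F)\ge c_\omega>0$.

On $F$, we have $\Gamma/\omega=\mathbb E(\psi\,\cdot)+O(\omega^{-1/2})+o(1)$ on the generators. By (S.9), $V(\mathcal A,h)/(\omega^2\|h\|^2)$ equals, to the same accuracy, the squared norm of the projection of $\zeta$ on the span of $x_{\mathcal A}$. This squared norm is $1$ for $\mathcal A=S\cup J$. It is at most $1-c$ for every other admissible set, since $\zeta$ has a nonzero coefficient on each member of $J$.

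For large fixed $\omega$ and then large $n$, it follows that on $F\cap\mathcal E_D$ we have $\mathcal A_1=S\cup J$ and $\rho_1\asymp\omega\lambda$, and $h_1$ is proportional to $h^\circ$ up to $O(\omega^{-1/2})$. In round 2, the weak coefficient has size $\mu/(\lambda\rho_1)=O(1/\omega)$ on the scale of $e$. It changes the maximum of $Q_2$ on any support by $O(1)$, whereas the margin is of order $\omega^2$. The remainder in (S.3) vanishes because $\nu\ll\mu=O(\lambda^2)$. Hence $\mathcal A_2=S\cup J$. Choosing $D$ with $p^{-D}<c_\omega/2$ completes the proof. ∎

*Proof of Remark 2.* For the local start, the first two rows of the table also satisfy $\mathbb E(\psi h^\circ x_j)=o(1)$ for $j\in S$. So $h_2$ is again proportional to $h^\circ$, to the same accuracy as $h_1$. Steps 3 and 4 then repeat by induction through round $r$, provided that $\mu\ll\lambda^r$. ∎

*Proof of the bound $1/4$.* Let variables 1, 2 and 3 be strong, weak and null, respectively. By Lemma 1 and the central limit theorem, rounds $t=1,2$ asymptotically select the $j\in\{2,3\}$ with the larger $|\Gamma(h_{t-1}x_j)|$. Round 1 selects variable 3 with limiting probability $1/2$, and then $h_1=v_1x_1+v_3x_3$ with $v_1^2+v_3^2=1$. The variables $\Gamma(x_jx_l)$ are asymptotically independent of round 1. Given $v$, the round-2 scores of variables 2 and 3 are therefore asymptotically independent centered normals, with variances in the ratio $1:(1+v_3^2)$. Variable 3 wins again with probability at least $1/2$. ∎

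## References

Bhamidi, S., Dey, P. S. & Nobel, A. B. (2017), 'Energy landscape for large average submatrix detection problems in Gaussian random matrices', *Probability Theory and Related Fields* **168**, 919–983.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Foucart, S. (2011), 'Hard thresholding pursuit: an algorithm for compressive sensing', *SIAM Journal on Numerical Analysis* **49**(6), 2543–2563.

Gamarnik, D. & Li, Q. (2018), 'Finding a large submatrix of a Gaussian random matrix', *The Annals of Statistics* **46**(6A), 2511–2561.

Gong, C. & Yang, H. (2025), 'Communication-efficient $l_0$ penalized least square', arXiv:2504.00722.

Huang, J., Jiao, Y., Liu, Y. & Lu, X. (2018), 'A constructive approach to $L_0$ penalized regression', *Journal of Machine Learning Research* **19**(10), 1–37.

Jordan, M. I., Lee, J. D. & Yang, Y. (2019), 'Communication-efficient distributed statistical inference', *Journal of the American Statistical Association* **114**(526), 668–681.

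Lan, J., Lin, H. & Wang, X. (2024), 'Minimax and communication-efficient distributed best subset selection with oracle property', arXiv:2408.17276.

Lin, H., Xiao, X., Guo, C., Liu, Y., Tong, T. & Zhang, R. (in press), 'Generalized linear models in distributed environments: a framework for optimal subset selection', *Statistica Sinica*, doi:10.5705/ss.202025.0189.

Liu, B., Yuan, X.-T., Wang, L., Liu, Q., Huang, J. & Metaxas, D. N. (2019), 'Distributed inexact Newton-type pursuit for non-convex sparse learning', *Proceedings of Machine Learning Research* **89**, 343–352.

Rosenblatt, J. D. & Nadler, B. (2016), 'On the optimality of averaging in distributed statistical learning', *Information and Inference* **5**(4), 379–404.

Shamir, O., Srebro, N. & Zhang, T. (2014), 'Communication-efficient distributed optimization using an approximate Newton-type method', *Proceedings of Machine Learning Research* **32**, 1000–1008.

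Wang, J., Kolar, M., Srebro, N. & Zhang, T. (2017), 'Efficient distributed learning with sparsity', *Proceedings of Machine Learning Research* **70**, 3636–3645.

Yuan, X.-T. & Zhang, T. (2013), 'Truncated power method for sparse eigenvalue problems', *Journal of Machine Learning Research* **14**, 899–925.

Zhu, J., Wen, C., Zhu, J., Zhang, H. & Wang, X. (2020), 'A polynomial algorithm for best-subset selection problem', *Proceedings of the National Academy of Sciences* **117**(52), 33117–33123.
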